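# A Short Proof of the Trade-off for u-Adaptive Heavy-Tailed Bandits, with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heavy-tailed bandit, the absolute raw moments of order $1+\epsilon$ of the rewards are at most $u$, for some $\epsilon\in(0,1]$. Genalti and Metelli showed that a strategy that does not know $u$, and has a sublinear worst-case regret rate, must trade that rate against its regret on each fixed instance. This note derives their trade-off from a coupling and Jensen's inequality, with no information theory. The proof yields the constant $\frac{\epsilon}{e(1+\epsilon)}$ in the per-instance regret bound, and a separate construction shows that no larger constant is valid. The constant $1/16$ of the original statement is therefore correct exactly when $\epsilon\ge e/(16-e)\approx0.205$. We recover the original bound in this range and prove its best possible replacement outside it.

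## 1 Preliminaries

We work in the heavy-tailed model of Bubeck et al. [2013], with the regret rates that Genalti and Metelli [n.d.] adapted from Hadiji and Stoltz [2023].

Fix $K\ge2$ and $\epsilon\in(0,1]$, and introduce the conjugate exponents

$$p:=1+\epsilon,\qquad q:=\frac{1+\epsilon}{\epsilon},\qquad \frac1p+\frac1q=1.$$

An *instance* $\underline\nu=(\nu_1,\dots,\nu_K)$ is a tuple of distributions on $\mathbb R$. For $u>0$, it belongs to $\mathcal H_{\epsilon,u}$ if $\mathbb E_{\nu_i}[|X|^p]\le u$ for all $i$. Arm $i$ carries an i.i.d. sequence of rewards with law $\nu_i$, independent of the other arms, and its $k$-th pull reveals the $k$-th term. In each round, a strategy selects an arm from its past observations and its internal randomness. It is given no information on $u$.

Let $\mu_i$ be the mean of $\nu_i$, let $\mu^*:=\max_i\mu_i$ and $\Delta_i:=\mu^*-\mu_i$, and let $N_i(T)$ count the pulls of arm $i$ in the first $T$ rounds. The expected regret is

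$$R_T(\underline\nu):=\sum_{i=1}^K\Delta_i\,\mathbb E_{\underline\nu}[N_i(T)].$$

**Definition 1.1** (Distribution-free rate)**.** A strategy has distribution-free rate $\Phi_{free}:\mathbb N\to[0,+\infty)$ if

$$R_T(\underline\nu)\le u^{1/p}\,\Phi_{free}(T)\qquad\text{for all }u>0,\ \underline\nu\in\mathcal H_{\epsilon,u},\ T\ge1.$$

**Definition 1.2** (Distribution-dependent rate)**.** A strategy has distribution-dependent rate $\Phi_{dep}:\mathbb N\to[0,+\infty)$ if

$$\limsup_{T\to\infty}\frac{R_T(\underline\nu)}{\Phi_{dep}(T)}<+\infty\qquad\text{for all }u>0,\ \underline\nu\in\mathcal H_{\epsilon,u}.$$

Theorem 2.1 of Genalti and Metelli [n.d.] makes two claims about strategies with $\Phi_{free}(T)=o(T)$. The first is $\Phi_{dep}(T)\Phi_{free}(T)^q\ge T^q$. Definition 1.2 is unaffected by rescaling $\Phi_{dep}$, so we read this as a comparison of orders of growth, which is how Genalti and Metelli [2026] restate it. The second claim is inequality (2) below, with $1/16$ in place of $1/(eq)$.

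Their proof follows the one that Hadiji and Stoltz [2023] gave for an unknown reward range. It uses the chain rule and the data-processing inequality for the Kullback–Leibler divergence, followed by estimates on the binary divergence. The constant it actually produces, in its Equation (5), is $8^{-q}/2$. Genalti and Metelli [2026, Theorem 4] prove the bound on the product of the rates with a constant depending on $\epsilon$. That proof follows the same change-of-measure scheme and also calls on the minimax lower bound of Bubeck et al. [2013]. The proof below needs none of these tools.

## 2 Lower Bound

As in Hadiji and Stoltz [2023] and Genalti and Metelli [n.d.], we hide a rare large reward in one arm. Comparing two experiments on the event that such a reward never appears is a classical idea in mean estimation [Bahadur and Savage, 1956; Devroye et al., 2016]. For bandits, the resulting weight $(1-\beta)^N$ is used by Do and Nguyen [2026, Section 3], together with Markov's inequality, to prove a different lower bound.

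Our simplification is to send the hidden reward to infinity *while the horizon stays fixed*. This removes the gaps and $u$ from the problem, and Jensen's inequality then gives a bound at every horizon.

**Theorem 2.1** (Trade-off)**.** Consider a strategy with distribution-free rate $\Phi_{free}$, and let $u>0$ and $\underline\nu\in\mathcal H_{\epsilon,u}$. For every arm $a$ and every $T\ge1$, the expected number of pulls $n:=\mathbb E_{\underline\nu}[N_a(T)]$ satisfies

$$(T-n)^q\le e\,(1+qn)\,\Phi_{free}(T)^q.\tag{1}$$

If $\Phi_{free}(T)=o(T)$, then

$$\liminf_{T\to\infty}\frac{R_T(\underline\nu)}{(T/\Phi_{free}(T))^{q}}\ \ge\ \frac1{eq}\sum_{i:\Delta_i>0}\Delta_i,\tag{2}$$

and every distribution-dependent rate of the strategy satisfies

$$\Phi_{dep}(T)\,\Phi_{free}(T)^q=\Omega(T^q).\tag{3}$$

*Proof.* Write $\Phi:=\Phi_{free}(T)$, and let $N:=N_a(T)$ in a run on $\underline\nu$. Take $\beta\in(0,1)$ and $M>0$. Keep the same internal randomness and reward sequences, but overwrite each reward of arm $a$ by $M$, independently with probability $\beta$. This gives a second run, on the instance $\underline\nu'\in\mathcal H_{\epsilon,\,u+\beta M^p}$ in which $\nu_a$ is replaced by $(1-\beta)\nu_a+\beta\delta_M$.

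Conditionally on the first run, the first $N$ rewards of arm $a$ are all spared with probability $(1-\beta)^N$. In that case the two runs coincide up to round $T$, so the second one spends $T-N$ rounds on other arms. For large $M$, each such round costs at least $\beta M+(1-\beta)\mu_a-\mu^*>0$. Hence

$$\big(\beta M+(1-\beta)\mu_a-\mu^*\big)\,\mathbb E\big[(T-N)(1-\beta)^N\big]\le R_T(\underline\nu')\le(u+\beta M^p)^{1/p}\,\Phi.$$

Divide by $\beta^{1/p}M$ and let $M\to\infty$. The function $x\mapsto(T-x)(1-\beta)^x$ is convex on $[0,T]$, being a product of nonnegative, nonincreasing convex functions. By Jensen's inequality,

$$\Phi\ \ge\ \beta^{1/q}\,\mathbb E\big[(T-N)(1-\beta)^N\big]\ \ge\ \beta^{1/q}\,(T-n)(1-\beta)^n.$$

Choose $\beta=1/(1+qn)$, or let $\beta\uparrow1$ if $n=0$. Since $(1-\beta)^{qn}\ge1/e$ for this choice, raising to the power $q$ proves (1).

Now assume $\Phi=o(T)$ and $\Delta_a>0$. Then $n\le u^{1/p}\Phi/\Delta_a=o(T)$. For large $T$, inequality (1) thus forces $\Phi>0$, and it rearranges to

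$$\frac{n}{(T/\Phi)^q}\ \ge\ \frac{(1-n/T)^q}{eq}-\frac{(\Phi/T)^q}{q}\ \longrightarrow\ \frac1{eq}.$$

Multiplying by $\Delta_a$ and summing over the suboptimal arms gives (2). Finally, on any instance with a suboptimal arm, (2) and $R_T=O(\Phi_{dep}(T))$ give (3). ∎

Genalti and Metelli [2026] normalize $\Phi_{dep}$ by requiring the upper limit in Definition 1.2 to be at most $\sum_i\Delta_i$. Under that convention, (2) gives $\liminf_T\Phi_{dep}(T)\Phi_{free}(T)^q/T^q\ge1/(eq)$, which is their Theorem 4 with an explicit constant. Taking $\Phi_{dep}=\Phi_{free}$ in (3) recovers the bound $\Phi_{free}(T)=\Omega\big(T^{\frac{1+\epsilon}{1+2\epsilon}}\big)$.

## 3 Optimality of the Constant

The proof of the trade-off is complete. This section serves only to show that $1/(eq)$ cannot be increased in (2), so that $1/16$ is out of reach for small $\epsilon$.

We build a strategy that follows a fixed schedule as long as the rewards match one deterministic instance, and otherwise switches to a fallback strategy. The fallback is a standard combination of forced exploration and greedy play, analyzed by the usual truncation argument. Throughout, $s:=u^{1/p}$, so that all gaps in $\mathcal H_{\epsilon,u}$ are at most $2s$.

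**Lemma 3.1** (Fallback strategy)**.** There is a strategy with distribution-free rate $10K\,T^{1-\frac1{2q}}$.

*Proof.* Play in blocks $k=1,2,\dots$. Block $k$ first explores by pulling every arm once. Let $\hat\mu_{i,k}$ be the average of the $k$ exploration rewards obtained so far from arm $i$. The block ends with $k$ pulls of an arm maximizing $\hat\mu_{i,k}$.

Split each reward as $X\mathbf 1\{|X|\le b\}+X\mathbf 1\{|X|>b\}$, with $b:=sk^{1/p}$. The first part has variance at most $ub^{2-p}$, and the second has absolute first moment at most $ub^{1-p}$. Therefore

$$\mathbb E|\hat\mu_{i,k}-\mu_i|\le\sqrt{ub^{2-p}/k}+2ub^{1-p}=3sk^{-1/q}.$$

The gap of the selected arm is at most $\sum_i|\hat\mu_{i,k}-\mu_i|$. So block $k$ has expected regret at most $2Ks+3Ksk^{1/p}\le5Ksk^{1/p}$. At most $\sqrt{2T}$ blocks start by round $T$, whence

$$R_T(\underline\nu)\le5Ks\,(2T)^{\frac12+\frac1{2p}}\le10Ks\,T^{1-\frac1{2q}}.\qquad∎$$

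**Theorem 3.2** (Optimality)**.** Let $\epsilon\in(0,1]$ and $K\ge2$, and let $m\ge3$ be an integer. There is a strategy with a distribution-free rate $\Phi_{free}(T)=\Theta\big(T^{1-\frac1{mq}}\big)$ such that, on $\underline\nu^0:=(\delta_1,\delta_0,\dots,\delta_0)$,

$$\lim_{T\to\infty}\frac{R_T(\underline\nu^0)}{(T/\Phi_{free}(T))^q}=\frac1{eq}\Big(1-\frac1{mq}\Big)^{-q}\sum_{i:\Delta_i>0}\Delta_i.\tag{4}$$

*Proof.* The schedule assigns arm $i\in\{2,\dots,K\}$ to the rounds $Kj^m+i$ with $j\ge1$, and arm $1$ to all other rounds. Let $n_i(t)$ count the scheduled pulls of arm $i$ in the first $t$ rounds, and put $h(t):=(t/K)^{1/m}$. Then $n_1(t)\sim t$, while $n_K(t)\le n_i(t)\sim h(t)$ for $i\ge2$.

Call a reward *unexpected* if it differs from the one the same arm pays under $\underline\nu^0$. The strategy follows the schedule until it observes an unexpected reward. From the next round on, it runs the strategy of Lemma 3.1 from scratch. On $\underline\nu^0$ it never switches, so

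$$R_T(\underline\nu^0)\sim(K-1)\,h(T).\tag{5}$$

Take any $\underline\nu\in\mathcal H_{\epsilon,u}$. Let $\beta_i$ be the probability that a reward of arm $i$ is unexpected, and let $a$ have the largest mean among arms $2,\dots,K$. Hölder's inequality gives $\mu_a\le s\beta_a^{1/q}$ and $\mu_1\ge-s\beta_1^{1/q}$, so

$$\Delta_1\le s\big(\beta_a^{1/q}+\beta_1^{1/q}\big).$$

The schedule is still in use in round $t+1$ with probability $\prod_i(1-\beta_i)^{n_i(t)}$, which is at most $e^{-\beta_in_i(t)}$ for each $i$. Maximizing over $\beta$ shows that

$$\beta^{1/q}e^{-\beta x}\le g(x):=\min\{1,(eqx)^{-1/q}\}\qquad\text{for }\beta\in[0,1],\ x\ge0,$$

where $g(0):=1$. As $g$ is nonincreasing, a scheduled pull of arm $1$ in round $t+1$ adds at most $s\,[g(n_K(t))+g(n_1(t))]$ to the expected regret. Each scheduled pull of another arm adds at most $2s$. The rounds after the switch are covered by Lemma 3.1, applied conditionally on the past. The strategy thus has the distribution-free rate

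$$\Phi_{free}(T):=\sum_{t=0}^{T-1}g(n_K(t))+\sum_{t=0}^{T-1}g(n_1(t))+2\sum_{i=2}^Kn_i(T)+10K\,T^{1-\frac1{2q}}.$$

The last three terms are $O(T^{1-1/q})$, $O(T^{1/m})$ and $O(T^{1-1/(2q)})$. Since $m\ge3$ and $q\ge2$, each of them is $o(T^{1-1/(mq)})$. In the first term, $g(n_K(t))\sim(eq\,h(t))^{-1/q}$, which is a constant multiple of $t^{-1/(mq)}$. Summing over $t$,

$$\Phi_{free}(T)\sim\Big(1-\frac1{mq}\Big)^{-1}\frac{T}{(eq\,h(T))^{1/q}}.$$

Together with (5), this proves (4), because the gaps of $\underline\nu^0$ add up to $K-1$. ∎

Letting $m\to\infty$ in (4) shows that, for every $K\ge2$ and $\epsilon\in(0,1]$, the largest valid constant in (2) is

$$\frac1{eq}=\frac{\epsilon}{e(1+\epsilon)}.$$

This is at least $1/16$ if and only if $\epsilon\ge e/(16-e)$. In that range, Theorem 2.1 implies the regret bound stated by Genalti and Metelli [n.d.], and for $\epsilon=1$ it raises the constant to $1/(2e)$. For smaller $\epsilon$, their stated bound is false. For example, $\epsilon=1/10$ and $m=3$ give a rate of order $T^{32/33}$, and the constant in (4) is $(33/32)^{11}/(11e)<0.047<1/16$.

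## References

R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *The Annals of Mathematical Statistics*, 27(4):1115–1122, 1956.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717, 2013.

L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *The Annals of Statistics*, 44(6):2695–2725, 2016.

T. N. Do and H. D. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. *arXiv preprint arXiv:2611.12140*, 2026.

G. Genalti and A. M. Metelli. A regret lower bound for u-adaptive heavy-tailed bandits. Technical note, Politecnico di Milano, n.d.

G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. *arXiv preprint arXiv:2607.29460*, 2026.

H. Hadiji and G. Stoltz. Adaptation to the range in $K$-armed bandits. *Journal of Machine Learning Research*, 24(13):1–33, 2023.
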